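# OPTIMAL METHODS OF SMOOTH CONVEX MINIMIZATION WITH DIRECTIONS FOUND TO A FIXED RELATIVE ACCURACY

Claude

*Autonomous unpublished manuscript*

UDC 519.853

This paper is concerned with the problem

$$\min_{x\in D} f(x), \tag{1}$$

in which $D$ is a closed convex subset of a finite-dimensional Euclidean space $E$, and $f$ is a convex differentiable function satisfying Condition A on all of $E$. The minimum $f^*$ is assumed to be attained.

Throughout, $g(x)=\nabla f(x)$, $x_0\in D$ is the starting point, $x^*$ is the solution nearest to it, $R=\|x_0-x^*\|$, and $\Delta=f(x_0)-f^*$. The required accuracy is $\delta$, and $C$ denotes various absolute constants.

**Definition 1** (see [6]). *Condition A* with constant $\varkappa>0$ is the inequality

$$f(\alpha x+(1-\alpha)y)\ge \alpha f(x)+(1-\alpha)f(y)-\alpha(1-\alpha)\varkappa\|x-y\|^2,\qquad \alpha\in[0,1].$$

For a convex differentiable function on $E$ it means that the gradient is $2\varkappa$-Lipschitz, and it implies [14, Theorem 2.1.5]

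$$\frac1{4\varkappa}\|g(x)-g(y)\|^2\le f(y)-f(x)-\langle g(x),y-x\rangle\le\varkappa\|y-x\|^2. \tag{2}$$

**Definition 2.** Let $0<\sigma\le1$. A *$\sigma$-oracle* for $D$ is any procedure which, given $x\in D$, $c\in E$, and $\varepsilon>0$, returns a point $y\in D$ with

$$q(y)\le\sigma\min_{z\in D}q(z),\qquad q(z)=\langle c,z-x\rangle+\varepsilon\|z-x\|^2. \tag{3}$$

For $\sigma=1$ this is projection onto $D$. For $\sigma<1$ it describes one step of a feasible, linearly convergent method of computing the projection.

Gabidullina [6] chose directions of descent by rule (3), with $c=g(x)$, and obtained the rate $O(1/k)$ for a class of pseudoconvex functions. The same rule was studied for composite problems in [1, 9], again with the rate $O(1/k)$ in the convex case. The attraction of the rule is that the work per iteration does not grow.

The known accelerated methods ask for more. The analysis in [15] requires absolute errors that decrease faster than $k^{-4}$, which costs on the order of $\sigma^{-1}\ln k$ oracle calls at iteration $k$; see [10] for a recent near-optimal bound on the total work. The scheme of [11], suggested for this purpose in [9], also loses a logarithm. The relative criteria of [2, 12] refer to an auxiliary point other than the feasible starting point of the inner method, and (3) does not supply them.

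We determine the cost of solving (1) with a $\sigma$-oracle. First, we give a method with the rate $O(1/k^2)$ that uses one gradient and only $\lceil2/\sigma\rceil$ oracle calls per iteration. A variant of it requires neither $\varkappa$ nor $\sigma$ to be known. Second, we prove matching lower bounds in high dimension, valid even for randomized methods that know $f$ completely. It follows that, for $\Delta\ge\varkappa R^2$ and small $\delta/(\varkappa R^2)$, the dimension-free complexity has exact order

$$\frac1\sigma\sqrt{\frac{\varkappa R^2}{\delta}}+\frac{\ln\bigl(\Delta/(\varkappa R^2)\bigr)}{|\ln(1-\sigma)|}, \tag{4}$$

where the second term is zero for $\sigma=1$. Thus the logarithmic factor can be removed, while the factor $1/\sigma$ cannot be improved. These results are for convex functions; we make no claim about the pseudoconvex class of [6].

For a function $\varphi$ on $D$ we write $\varphi^*=\min_D\varphi$ and $[\varphi](z)=\varphi(z)-\varphi^*$.

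**Lemma 1.** *Let $\varphi(z)$ be the sum of $M\|z\|^2$, $M>0$, and an affine function, and let $z\in D$. Then*

1) *one oracle call gives a point $y\in D$ with $[\varphi](y)\le(1-\sigma)[\varphi](z)$;*

2) *if $\tilde\varphi-\varphi$ is affine with gradient $v$, then for every $t>0$*

$$[\tilde\varphi](z)\le(1+t)[\varphi](z)+(1+t^{-1})\frac{\|v\|^2}{4M}.$$

**Proof.** We have $\varphi(y)-\varphi(z)=\langle\nabla\varphi(z),y-z\rangle+M\|y-z\|^2$, so 1) follows from (3). If $\hat z$ minimizes $\varphi$ on $D$, then $[\varphi](y)\ge M\|y-\hat z\|^2$ on $D$. Hence for $y\in D$

$$\tilde\varphi(z)-\tilde\varphi(y)=[\varphi](z)+\langle v,z-\hat z\rangle+\langle v,\hat z-y\rangle-[\varphi](y)\le[\varphi](z)+\|v\|\sqrt{\frac{[\varphi](z)}M}+\frac{\|v\|^2}{4M}.$$

Young's inequality gives 2). ■

**Algorithm 1** (fixed parameters). Choose $\varepsilon>0$ and an integer $m\ge1$. Put $M=200\varepsilon$, $z_0=x_0$, and $k=1$. As the points $x_i$ are generated, define

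$$\ell_i(z)=f(x_i)+\langle g(x_i),z-x_i\rangle,\qquad \psi_j(z)=M\|z-x_0\|^2+\sum_{i=0}^j(i+1)\ell_i(z),\quad j\ge-1.$$

0. Form the function $\varphi_k=\psi_{k-1}+(2k+3)\ell_{k-1}$.

1. Starting from $z_{k-1}$, apply the oracle $m$ times in succession to $\varphi_k$, as in Lemma 1. Call the result $z_k$.

2. Put $x_k=(kx_{k-1}+2z_k)/(k+2)$, increase $k$ by one, and return to Step 0.

We associate with the algorithm the quantities

$$A_k=\frac{(k+1)(k+2)}2,\qquad w_k=\varphi_k(z_{k-1})-\varphi_k(z_k),\qquad p_k=\frac{(2k+3)^2}{M}\|g(x_k)-g(x_{k-1})\|^2,$$

and three inequalities that can be checked during the computation:

$$f(z_1)\le\ell_0(z_1)+\varepsilon\|z_1-x_0\|^2, \tag{5}$$

$$\ell_k(x_{k-1})\le f(x_{k-1})-\frac1{4\varepsilon}\|g(x_k)-g(x_{k-1})\|^2, \tag{6}$$

$$A_kf(x_k)+\sum_{i=1}^k\Bigl(\frac{w_i}3+p_i\Bigr)\le2w_1+\min\{\psi_k(z_{k-1}),\,A_kf(x_0)\}. \tag{7}$$

By (2), inequalities (5) and (6) always hold when $\varepsilon\ge\varkappa$.

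**Algorithm 2** (adaptation of $\varepsilon$ and $m$). Run Algorithm 1 with an arbitrary $\varepsilon=\varepsilon_0>0$ and $m=1$, checking (5)–(7) as it proceeds. If (5) or (6) fails, double $\varepsilon$. If they hold but (7) fails, double $m$. After either change begin a new run from $x_0$. The best points found so far form a relaxation sequence.

**Remark 1.** Averaging the minimizers of accumulated linear models, with the last gradient used as a forecast of the next, is the acceleration scheme of [5, 8]. In our notation that scheme minimizes

$$\chi_k=\psi_{k-1}+(k+1)\ell_{k-1}$$

exactly. The new feature of Algorithm 1 is that it forecasts two steps ahead: $2k+3=(k+1)+(k+2)$. As a result, the decrease $w_k$ achieved by the oracle enters the basic estimate with a negative sign and pays for the error that the oracle leaves.

This error is $\gamma_k=[\varphi_k](z_k)$. Lemma 1 gives $\gamma_k\le(1-\sigma)^m(\gamma_k+w_k)$, and therefore

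$$w_k\ge(e^{\sigma m}-1)\gamma_k\ge0. \tag{8}$$

**Lemma 2.** *Suppose (5) holds, and (6) holds at iterations $1,\dots,k$. Then $w_1\le6\Delta$ and*

$$A_kf(x_k)\le\psi_k^*+w_1+\gamma_1+\sum_{i=1}^k\Bigl(4\gamma_i-\frac23w_i-p_i\Bigr). \tag{9}$$

**Proof.** Since $\varphi_1=\psi_{-1}+6\ell_0$ and $M\ge6\varepsilon$, inequality (5) gives $w_1\le6(f(x_0)-f(z_1))\le6\Delta$.

By Step 2, $A_if(x_i)=A_i\ell_i(x_i)=A_{i-1}\ell_i(x_{i-1})+(i+1)\ell_i(z_i)$. We apply (6) and the inequality $25i(i+1)\ge2(2i+3)^2$, valid for $i\ge1$, and sum over $i$:

$$A_kf(x_k)+2\sum_{i=1}^kp_i\le\sum_{i=0}^k(i+1)\ell_i(z_i)=\psi_k(z_k)+\sum_{i=1}^k\bigl(\psi_{i-1}(z_{i-1})-\psi_{i-1}(z_i)\bigr). \tag{10}$$

The identity $(i+2)\psi_{i-1}=(2i+3)\chi_i-(i+1)\varphi_i$ shows that

$$\begin{aligned}\psi_{i-1}(z_{i-1})-\psi_{i-1}(z_i)&=\frac{2i+3}{i+2}\bigl([\chi_i](z_{i-1})-[\chi_i](z_i)\bigr)-\frac{i+1}{i+2}w_i\\&\le2[\chi_i](z_{i-1})-\frac53[\chi_i](z_i)-\frac23w_i.\end{aligned}$$

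Next,

$$\chi_{i+1}-\varphi_i=(2i+3)(\ell_i-\ell_{i-1}),\qquad \psi_k-\chi_k=(k+1)(\ell_k-\ell_{k-1}). \tag{11}$$

Lemma 1 with $t=1$ and $t=2/3$, respectively, gives

$$2[\chi_{i+1}](z_i)\le4\gamma_i+p_i,\qquad \psi_k(z_k)\le\psi_k^*+\frac53[\chi_k](z_k)+p_k.$$

Finally, $2\chi_1=\psi_{-1}+\varphi_1$ and $[\psi_{-1}](z_0)=0$, so $2[\chi_1](z_0)\le[\varphi_1](z_0)=w_1+\gamma_1$. Substituting these estimates into (10), we obtain (9). ■

**Convergence Theorem 1.** *Suppose*

1) *$f$ is convex and satisfies Condition A on $E$ with constant $\varkappa$;*

2) *$\varepsilon\ge\varkappa$ and $m=\lceil2/\sigma\rceil$.*

*Then for every $\sigma$-oracle the points of Algorithm 1 lie in $D$ and satisfy*

$$f(x_k)-f^*\le\frac{400\,\varepsilon R^2+14\Delta}{(k+1)(k+2)},\qquad k\ge1. \tag{12}$$

**Proof.** Each $x_k$ is a convex combination of $z_0,\dots,z_k\in D$. By (8), $\gamma_i\le w_i/6$. Hence the sum in (9) is nonpositive and $w_1+\gamma_1\le7\Delta$. Since $\ell_i\le f$, we also have

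$$\psi_k^*\le\psi_k(x^*)\le MR^2+A_kf^*. \tag{13}$$

Division by $A_k$ completes the proof. ■

**Remark 2.** The theorem also holds for $F=f+h$, where $h$ is a closed convex function with domain $D$. One adds $h(z)-h(x)$ to $q(z)$ in (3), adds $h$ to each $\ell_i$ occurring in $\psi_k,\chi_k,\varphi_k$, and measures all errors by $F$. The only additional step is the inequality $A_kh(x_k)\le\sum_{i\le k}(i+1)h(z_i)$ in (10). The oracle must have the same $\sigma$ for all $\varepsilon>0$. If $h$ is an indicator function or is positively homogeneous, rescaling reduces all values of $\varepsilon$ to a single one.

**Convergence Theorem 2.** *Let $f$ be as in Convergence Theorem 1. Put $\bar\varepsilon=\max\{\varepsilon_0,2\varkappa\}$ and $\nu=1+\log_2(\bar\varepsilon/\varepsilon_0)$. For every $\sigma$-oracle and every $\delta>0$, Algorithm 2 finds a point $x\in D$ with $f(x)-f^*\le\delta$ within*

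$$\frac C\sigma\left[\sqrt{\frac{\bar\varepsilon R^2}\delta}+\nu\left(\sqrt{\frac\Delta\delta}+\ln^2\frac2\sigma\right)\right]$$

*oracle calls.*

**Proof.** We may assume $\Delta>0$. The parameter $\varepsilon$ is doubled only when $\varepsilon<\varkappa$, so always $\varepsilon\le\bar\varepsilon$. If $\sigma m\ge3$, then $\gamma_i\le w_i/12$ by (8). In that case (9) implies (7), because $\psi_k^*\le\psi_k(z_{k-1})$ and $\psi_k^*\le\psi_k(x_0)\le A_kf(x_0)$. Thus always $\sigma m<6$.

Consider a run whose first $K$ iterations pass all the tests and have $f(x_k)-f^*>\delta$. Put

$$H=MR^2+12\Delta,\qquad T_k=\frac13\sum_{i=1}^kw_i,\qquad k_0=2+\bigl\lceil2\sqrt{H/\delta}\,\bigr\rceil,$$

and suppose $K\ge2k_0$. By (11), Lemma 1, and (8), for $k\ge2$

$$[\psi_k](z_{k-1})\le2\gamma_{k-1}+p_{k-1}+p_k\le\frac{2w_{k-1}}{\sigma m}+p_{k-1}+p_k.$$

Together with (7) and (13), this gives $A_k\delta+T_k\le H+2w_{k-1}/(\sigma m)$. For $k_0\le k\le K$ we have $A_k\delta\ge2H$, whence

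$$H+T_{k-1}\ge(1+\sigma m/6)(H+T_{k-2})\ge e^{\sigma m/12}(H+T_{k-2}).$$

On the other hand, the second entry of the minimum in (7) gives $T_K\le(12+A_K)\Delta$. Therefore

$$e^{\sigma mK/24}\le2+A_K/12\le K^2,$$

and so $K\le C(\sigma m)^{-1}\ln(2/\sigma)$.

Consequently each run ends or attains accuracy $\delta$ within $C(mk_0+\sigma^{-1}\ln(2/\sigma))$ calls. There are at most $\nu+\log_2(6/\sigma)$ runs, and their values of $m$ add up to at most $C\nu/\sigma$. The product $m\sqrt\varepsilon$ grows at least by the factor $\sqrt2$ from run to run, so its values add up to at most $C\sqrt{\bar\varepsilon}/\sigma$. Summation over the runs proves the theorem. ■

We turn to lower bounds. A *method* now knows $f$ and $x_0$ completely, may use random numbers, and obtains information on $D$ only from a $\sigma$-oracle. Its requests $(x,c,\varepsilon)$ and its output are arbitrary measurable functions of what it has seen. A request with $x\notin D$ is answered only by the message that $x\notin D$. The answers of the oracle may depend on the earlier calls.

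Lower bounds of a similar product form are known for random compression of vectors [7], where accuracy is guaranteed only on average. Here every answer has to satisfy (3). The model also differs from that of relative errors in the gradient [16], in which the exact gradient is unavailable.

We conceal the feasible set by a random rotation, a standard device (compare [3]). Suppose the method makes exactly $N$ calls. Let $E$ be the orthogonal sum of one or two spaces $X_i$, each of dimension greater than $3N+2$. Let $0\ne b\in X_1$ and $x_0\in\mathbb Rb$. Choose $Q$ uniformly from the group of orthogonal maps that preserve each $X_i$ and fix $b$. The function $f$ will be invariant under this group. The feasible set is $QD_0$, and its oracle is obtained by rotating an oracle for a fixed set $D_0$. We describe all vectors by their preimages under $Q$.

We record the process in a subspace $Z$, initially $\mathbb Rb$. The method submits $2N+1$ vectors: $x$ and $c$ in each request, and its output. Their components in the spaces $X_i$ are adjoined to $Z$ one at a time. If a component is already in $Z$, we adjoin instead the preimage of a vector of $X_i\setminus QZ$ chosen by a fixed rule. The components of each answer are also adjoined to $Z$. The answer for $D_0$ may depend on the request, the number of the call, and $Z$.

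**Lemma 3.** *Conditionally on the past, each submitted component in $X_i$ enlarges $Z$ by a vector uniformly distributed on the unit sphere of $X_i\cap Z^\perp$. On an extended probability space there are independent standard Gaussian vectors, $2N+1$ in each $X_i$, such that these enlargements consist in adjoining the Gaussian vectors in turn.*

**Proof.** Fix the random numbers of the method. Let the past consist of the vectors adjoined so far and their images under $Q$. Given the past, $Q$ is uniform among the elements of the group that have these images. Indeed, at each step the past determines either the next vector (for an answer) or its image (for a submission). Revealing the other member of the pair conditions a uniform distribution on a coset to a smaller coset.

For a submission, the part of the image orthogonal to $QZ$ is determined by the past. Its normalized preimage $e$ is therefore uniform on the stated sphere. Multiply $e$ by an independent chi-distributed variable with $\dim(X_i\cap Z^\perp)$ degrees of freedom, and add an independent standard Gaussian vector of $X_i\cap Z$. The result $\xi$ is standard Gaussian in $X_i$, is independent of the past, and satisfies $Z+\mathbb R\xi=Z+\mathbb Re$. Including the auxiliary variables in the past does not change the conditional law of $Q$. ■

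**Lower Bound Theorem 1.** *Suppose*

1) *$0<\sigma\le1$, $R>0$, and $\varkappa\ge49\mu>0$;*

2) *a method makes at most $N$ oracle calls.*

*Then, in a space of sufficiently high dimension, there exist a quadratic function $f$ with $2\mu I\preceq\nabla^2f\preceq2\varkappa I$, a linear subspace $D$, and a $\sigma$-oracle with the following properties. We have $x_0=0$, $\|x^*\|=R$, and $\Delta\le3\mu R^2$. With probability at least $0.9$, the projection $\bar x$ of the output onto $D$ satisfies*

$$f(\bar x)-f^*\ge10^{-3}\mu R^2\exp\bigl(-900\,\sigma N\sqrt{\mu/\varkappa}\bigr). \tag{14}$$

**Proof.** We start from a tridiagonal quadratic of the kind used in [14]. An exact oracle advances along its chain of coordinates by one place per call. An inexact answer may also reach a new coordinate. We show, by exponential weighting in the spirit of [4], that coordinates of appreciable size nevertheless advance only at speed $O(\sigma)$.

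I. *The problem.* Put

$$\rho=\frac{\sqrt{\varkappa/\mu}-1}{\sqrt{\varkappa/\mu}+1}\ge\frac34,\qquad j=\lceil6+178\sigma N\rceil,$$

and choose $n>j$ with $\rho^{2(n-j)}\le1/4$. Define a symmetric tridiagonal $n\times n$ matrix $B$ by

$$4\langle v,Bv\rangle=\sum_{i=1}^{n-1}(v_i-v_{i+1})^2+(1-\rho)v_n^2.$$

Then $0\prec B\preceq I$. Let $\Gamma=\varkappa B+\mu(I-B)$ and $v^*=r(1,\rho,\dots,\rho^{n-1})^T$, with $r>0$ chosen so that $\|v^*\|=R$. The identity $(\varkappa-\mu)(1-\rho)^2=4\mu\rho$ gives

$$\Gamma v^*=\beta e_1,\qquad\beta=\frac{r\mu}{1-\rho},$$

where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

Take $d$ large and orthonormal vectors $\eta_0,\dots,\eta_N\in\mathbb R^d$. Let $X_1$ and $X_2$ be two copies of the space of $n\times d$ matrices with the Frobenius norm. The map

$$JV=\bigl(B^{1/2}V,\,(I-B)^{1/2}V\bigr)$$

is an isometry into $E=X_1\oplus X_2$. Let $D_0$ be its range, and put

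$$f(x)=\varkappa\|x^{(1)}\|^2+\mu\|x^{(2)}\|^2-\langle b,x\rangle,\qquad b=(2\beta B^{-1/2}e_1\eta_0^T,\,0),$$

where $x=(x^{(1)},x^{(2)})$. The minimizer on $D_0$ is $JV^*$ with $V^*=v^*\eta_0^T$, and

$$f(JV)-f^*=\langle V-V^*,\Gamma(V-V^*)\rangle\ge\mu\|V-V^*\|^2. \tag{15}$$

In particular, $\Delta=\beta r=\mu R^2(1+\rho)/(1-\rho^{2n})\le3\mu R^2$.

II. *The oracle.* Let the request number $t\le N$ be $(x,c,\varepsilon)$ with $x\in D_0$, and put $U_t=-J^*c/(2\varepsilon)$. Since $q(x+JS)=\varepsilon(\|S-U_t\|^2-\|U_t\|^2)$, the point $x+JS$ satisfies (3) exactly when

$$\|S-U_t\|^2\le(1-\sigma)\|U_t\|^2.$$

The oracle returns $x+JS_t$. For $\sigma>1/2$ we take $S_t=U_t$. For $\sigma\le1/2$ we take

$$S_t=\sigma U_t+\tau_te_2\eta_t^T,\qquad\tau_t^2=\sigma(1-\sigma)\|U_t\|^2,$$

with the sign chosen so that $\tau_t\langle U_t,e_2\eta_t^T\rangle\ge0$. In both cases (3) holds. For an infeasible request we set $U_t=S_t=0$ in what follows.

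III. *The speed of propagation.* Consider the system formed by $\eta_0,\dots,\eta_N$ and the rows, divided by $\sqrt d$, of the Gaussian matrices of Lemma 3. Denote these rows by $\eta_s^T$, $s>N$. The number of vectors does not depend on $d$, and their Gram matrix tends to $I$ in probability as $d\to\infty$. For large $d$ it is therefore $\succeq I/2$ with probability at least $0.9$. We work on this event.

A matrix whose rows lie in the span of the system has a unique expansion $V=\sum_sV^{[s]}\eta_s^T$ with $V^{[s]}\in\mathbb R^n$. Put $|V|^2=\sum_s\|V^{[s]}\|^2$. Then

$$\|V\|^2\ge|V|^2/2. \tag{16}$$

Let $W_0$ be the space of such matrices with $V^{[0]}\in\mathbb Re_1$ and $V^{[1]}=\dots=V^{[N]}=0$, and let

$$W_t=W_{t-1}+\operatorname{span}\{BS_t,\,(I-B)S_t\}.$$

The map $J^*$ sends $b$ and all the Gaussian vectors into $W_0$. It sends the two components of $JS_t$ to $BS_t$ and $(I-B)S_t$. By Lemma 3 and induction, $U_t\in W_{t-1}$, and the projected output is $JV$ for some $V\in W_N$. Also, every $V\in W_{t-1}$ has $V^{[t]}=\dots=V^{[N]}=0$.

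Let $\Lambda=\operatorname{diag}(1,2,\dots,2^{n-1})$ and $K_t=e^{72\sigma t}$. We claim that

$$\|\Lambda V^{[0]}\|\le K_t|V|\qquad\forall V\in W_t. \tag{17}$$

This is clear for $t=0$. If $\sigma>1/2$, then $V^{[0]}$ is supported on the first $t+1$ coordinates, and (17) follows from $2^t\le K_t$.

Let $\sigma\le1/2$, and assume (17) for $t-1$. The case $U_t=0$ is trivial, so by scaling we may take $|U_t|=1$. Then $\tau_t^2\ge\sigma/4$ by (16). An element of $W_t$ has the form

$$V=V'+PS_t,\qquad V'\in W_{t-1},\quad P=\alpha B+\alpha'(I-B).$$

Put $\omega^2=\alpha^2+\alpha'^2$. We have

$$\|P\|\le\omega,\qquad\|\Lambda P\Lambda^{-1}\|\le\omega+\frac58|\alpha-\alpha'|\le2\omega,\qquad\|Pe_2\|^2=\frac{(\alpha+\alpha')^2}4+\frac{(\alpha-\alpha')^2}8\ge\frac{\omega^2}4.$$

The middle estimate is obtained by bounding the three diagonals separately. Let $a=|V'+\sigma PU_t|$. The coefficient of $\eta_t^T$ in $V$ is $\tau_tPe_2$, and therefore

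$$|V|^2\ge a^2+\sigma\omega^2/16.$$

Applying the induction hypothesis to $V'$ and to $U_t$, and then the Cauchy–Schwarz inequality, we find

$$\|\Lambda V^{[0]}\|\le K_{t-1}(|V'|+2\sigma\omega)\le K_{t-1}(a+3\sigma\omega)\le K_{t-1}\sqrt{1+144\sigma}\,|V|.$$

This proves (17).

IV. *The error.* We show that $|V-V^*|\ge\rho^jR/2$ for every $V\in W_N$. This is clear if $|V|\ge2R$. Otherwise, by (17), the coordinates of $V^{[0]}$ after the $j$th have norm at most

$$2^{1-j}K_NR\le\rho^jR/4,$$

because $(2\rho)^j\ge(3/2)^j\ge8K_N$. By the choice of $n$, the same coordinates of $v^*$ have norm at least $3\rho^jR/4$. The assertion follows.

Now (15) and (16) give $f(\bar x)-f^*\ge\mu R^2\rho^{2j}/8$. Since

$$\ln(1/\rho)\le\tfrac73\sqrt{\mu/\varkappa}\le\tfrac13,\qquad 2j\le14+356\sigma N,$$

we obtain (14). It holds with probability at least $0.9$ for a random $Q$, and hence for at least one fixed $Q$. ■

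The next theorem shows that the dependence on $\Delta$ is also unavoidable.

**Lower Bound Theorem 2.** *Let $0<\sigma<1$ and $R,\Delta>0$, and suppose a method makes at most $N$ oracle calls. In a space of sufficiently high dimension there exist a problem (1) with a linear $f$ and these values of $R$ and $\Delta$, and a $\sigma$-oracle, such that with probability at least $0.9$ the output $x$ is either infeasible or satisfies*

$$f(x)-f^*\ge\tfrac12(1-\sigma)^N\Delta.$$

**Proof.** Take $E=X_1=\mathbb R\oplus\mathbb R^d$ and $b=(1,0)$. Put $r=R/\sqrt2$, and fix $\zeta\in\mathbb R^d$ with $\|\zeta\|=r$. We identify $\zeta$ with $(0,\zeta)$. Let

$$D_0=\{(t,v):rt\ge\|v-\zeta\|^2\},\qquad f(t,v)=t\Delta/r,\qquad x_0=(r,0).$$

The solution is $(0,\zeta)$, and $f^*=0$.

For a request with $x=(t,v)\in D_0$, let $\hat y=(\hat t,\hat v)$ minimize $q$ on $D_0$. Orthogonal projection onto $Z+\mathbb R\zeta$ maps $D_0$ into itself and does not increase $q$, so $\hat y\in Z+\mathbb R\zeta$. Choose a unit vector $\eta$ orthogonal to this subspace, and return

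$$y=x+\sigma(\hat y-x)+\sqrt{\sigma(1-\sigma)}\,\|\hat v-v\|\,\eta.$$

The squared distance from the second component of $y$ to $\zeta$ is $(1-\sigma)\|v-\zeta\|^2+\sigma\|\hat v-\zeta\|^2$. Hence $y\in D_0$. Moreover,

$$q(y)=\sigma q(\hat y)-\varepsilon\sigma(1-\sigma)(\hat t-t)^2\le\sigma q(\hat y),$$

so this is a $\sigma$-oracle.

We follow the quantity $\theta=\operatorname{dist}^2(\zeta,Z)$, initially $r^2$. Let $e$ be the unit vector along the component of $\zeta$ orthogonal to $Z$. The component of $y$ orthogonal to $Z$ is

$$\sigma\alpha e+\sqrt{\sigma(1-\sigma)}\,\|\hat v-v\|\,\eta,\qquad|\alpha|\le\|\hat v-v\|.$$

If it is nonzero, the squared cosine of its angle with $e$ is at most $\sigma$. Thus an answer multiplies $\theta$ by at least $1-\sigma$.

By Lemma 3, a submitted vector multiplies $\theta$ by $1-s$, where $s\in[0,1]$ has expectation at most $1/(d-3N-2)$. For large $d$, Markov's inequality shows that the product of these $2N+1$ factors is at least $1/2$ with probability at least $0.9$.

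Finally, a feasible output $(t,v)$ lies in the last subspace $Z$, and so does $(0,v)$. Therefore $rt\ge\theta$ and $f(t,v)\ge\theta\Delta/r^2$. It remains to fix $Q$ as before. ■

For a class of problems, let $\mathcal N(\delta)$ be the least $N$ for which some method, making at most $N$ oracle calls, returns with probability at least $1/2$ a point $x\in D$ with $f(x)-f^*\le\delta$. This must hold in every dimension, for every problem of the class, and for every $\sigma$-oracle. In the final theorem $R$ and $\Delta$ denote given upper bounds.

**Complexity Theorem.** *There is an absolute constant $c_0>0$ such that the following statements hold, up to absolute constant factors, for all $\sigma\in(0,1]$.*

1) *Consider convex functions satisfying Condition A on $E$ with constant $\varkappa$, with $\|x_0-x^*\|\le R$ and $f(x_0)-f^*\le\Delta$. If $\Delta\ge\varkappa R^2$ and $\delta\le c_0\varkappa R^2$, then $\mathcal N(\delta)$ has the order (4).*

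2) *Consider functions satisfying Condition A on $E$ with constant $\varkappa$, with $f(x)-\mu\|x\|^2$ convex and $f(x_0)-f^*\le\Delta$. If $\varkappa\ge49\mu>0$ and $\delta\le c_0\Delta$, then $\mathcal N(\delta)$ has the order*

$$\frac1\sigma\sqrt{\frac\varkappa\mu}\,\ln\frac\Delta\delta.$$

*The upper bounds are attained by deterministic methods that use $O(\sqrt{\varkappa R^2/\delta})$ and $O(\sqrt{\varkappa/\mu}\,\ln(\Delta/\delta))$ gradients, respectively, all at points of $D$.*

**Proof.** *Upper bounds.* In case 1), put $\varphi(z)=\ell_0(z)+\varkappa\|z-x_0\|^2$. By (2), $\varphi\ge f$, so $[\varphi](x_0)\le\Delta$. By Lemma 1, at most

$$1+\frac{\ln(\Delta/(\varkappa R^2))}{|\ln(1-\sigma)|}$$

calls give a point $x'\in D$ with $[\varphi](x')\le\varkappa R^2$. The minimizer $\hat z$ of $\varphi$ on $D$ satisfies

$$f^*+\varkappa\|\hat z-x^*\|^2\le\varphi^*+\varkappa\|\hat z-x^*\|^2\le\varphi(x^*)\le f^*+\varkappa R^2.$$

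Since also $\|x'-\hat z\|\le R$, we obtain $\|x'-x^*\|\le2R$ and $f(x')-f^*\le2\varkappa R^2$. By (12), Algorithm 1 started at $x'$ with $\varepsilon=\varkappa$ and $m=\lceil2/\sigma\rceil$ attains accuracy $\delta$ in $\lceil41\sqrt{\varkappa R^2/\delta}\,\rceil$ iterations.

In case 2), $\mu\|x-x^*\|^2\le f(x)-f^*$ on $D$. By (12), $\lceil29\sqrt{\varkappa/\mu}\,\rceil$ iterations halve the error. We perform $\lceil\log_2(\Delta/\delta)\rceil$ such runs, each starting from the last point of the preceding one.

*Lower bounds.* In case 1), apply Lower Bound Theorem 1 with $\mu=\varkappa/(900(1+\sigma N))^2$. Its problem belongs to the class, and a successful method must have

$$\varkappa R^2\le C\delta(1+\sigma N)^2.$$

For small $c_0$ this gives the first term of (4). For $\sigma<1$, Lower Bound Theorem 2 gives $N\ge\ln(\Delta/(2\delta))/|\ln(1-\sigma)|$, which is at least the second term. In case 2), apply Lower Bound Theorem 1 with $3\mu R^2=\Delta$ and take logarithms in (14). ■

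The gradient counts in this theorem do not depend on $\sigma$ and have the order that is classically optimal even without constraints [13, 14]. Thus one method attains the optimal order in both gradients and oracle calls.

## Literature Cited

1. S. Bonettini, I. Loris, F. Porta, and M. Prato, "Variable metric inexact line-search-based methods for nonsmooth optimization," *SIAM J. Optim.*, **26**, No. 2, 891–921 (2016).
2. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient Catalyst for convex optimization," in: *Proc. 39th Int. Conf. on Machine Learning* (2022), pp. 2658–2685.
3. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in: *Proc. 64th IEEE Symp. on Foundations of Computer Science* (2023).
4. J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, **34**, 251–270 (1973).
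5. A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in: *Proc. 36th Int. Conf. on Machine Learning* (2019).
6. Z. R. Gabidullina, "Relaxation methods with step regulation for solving constrained optimization problems," *J. Math. Sci.*, **73**, No. 5, 538–543 (1995).
7. Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612 (2023).
8. P. Joulani, A. Raj, A. György, and Cs. Szepesvári, "A simpler approach to accelerated optimization: iterative averaging meets optimism," in: *Proc. 37th Int. Conf. on Machine Learning* (2020).
9. C.-p. Lee and S. J. Wright, "Inexact successive quadratic approximation for regularized optimization," *Comput. Optim. Appl.*, **72**, 641–674 (2019).
10. H. Li and X. Wang, "A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth," arXiv:2604.04551 (2026).
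11. H. Lin, J. Mairal, and Z. Harchaoui, "Catalyst acceleration for first-order convex optimization: from theory to practice," *J. Mach. Learn. Res.*, **18**, No. 212, 1–54 (2018).
12. R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, **23**, No. 2, 1092–1125 (2013).
13. A. S. Nemirovskii and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).
14. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston (2004).
15. M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in: *Advances in Neural Information Processing Systems*, **24** (2011).
16. A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643 (2026).
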